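\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FBS}{\ensuremath{\mathsf{FBS}}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\fk}{\mathsf{f}}
\newcommand{\gd}{\mathsf{g}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hnu}{\hat\nu}
\newcommand{\Frame}{\mathrm{Frame}}
\newcommand{\Wait}{\mathrm{Wait}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\soon}{\mathrm{soon}}

\title{The Decidable Nesting Patterns of the\\ Finitely Bounded Modal Mu-Calculus}
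\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under finitely bounded semantics, every fixed point of the modal mu-calculus is controlled by a finite clock whose value is announced in advance. We determine exactly which patterns of nested fixed point operators give a decidable satisfiability problem over arbitrary Kripke models. Here nesting does not count across closed subformulae, and the set of allowed patterns is closed under factors. There are two maximal decidable classes: the alternation-free sentences in which only least fixed points are nested, and those in which only greatest fixed points are nested. Both are in 2ExpTime, and in ExpTime for each fixed nesting depth. Every pattern class not contained in one of them is undecidable. In particular, undecidability needs no alternation: satisfiability is $\Sigma^1_1$-complete for alternation-free sentences with two fixed point variables.
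\end{abstract}

\section{Introduction}

Hella, Kuusisto and R\"onnholm \cite{HKR} gave the modal $\mu$-calculus a game-theoretic semantics in which all plays are finite. On entering a fixed point formula, one of the players sets a clock, and that player must lower it each time the formula is repeated. Allowing only finite clock values gives the \emph{finitely bounded semantics} (\FBS), which reads fixed points as for-loops. For CTL and ATL, satisfiability under \FBS\ is ExpTime-complete \cite{GKR17,GKR19}. The authors of \cite{HKR} ask whether this carries over to the $\mu$-calculus.

\paragraph{The aims and contributions of this article.}
We determine how far it carries over. In CTL, only one clock matters at a time. In the $\mu$-calculus, a subformula may depend on several clocks. Listing their types from the outermost to the innermost gives a word over $\{\mu,\nu\}$, the \emph{pattern} of the subformula. Every nonempty set $P$ of such words that is closed under factors defines a fragment, and we classify all these fragments.

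Satisfiability under \FBS\ is decidable if and only if
\[
P\subseteq\mu^*\cup\{\nu\}\qquad\text{or}\qquad P\subseteq\nu^*\cup\{\mu\}.
\]
In these cases the problem is in 2ExpTime, and in ExpTime when $P$ is finite. There are three minimal causes of undecidability: the pattern $\nu\mu$, the pattern $\mu\nu$, and the patterns $\mu\mu$ and $\nu\nu$ together. The last two make the problem $\Sigma^1_1$-complete. For the first we prove $\Pi^0_1$-hardness only.

The decision procedure is a finite game that forgets the values of the clocks and remembers the order in which they were set. An infinite play is lost by the owner of the oldest clock that is lowered infinitely often. The lower bounds use the fact that a subformula with two clocks can be required at one world with many incomparable pairs of values. We arrange these pairs into the tape of a Turing machine.

\paragraph{Further motivation.}
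Under the standard semantics, the difficulty of a formula is usually measured by the alternation of $\mu$ and $\nu$. Under \FBS, the border of decidability runs through the alternation-free fragment. This is unexpected, since by continuity an alternation-free sentence has its standard meaning in every finitely branching model. Yet the alternation-free \FBS-validities are $\Pi^1_1$-complete, so they have no recursive axiomatization. It is also undecidable whether the for-loop and while-loop readings of an alternation-free sentence agree in all models.

\paragraph{Notes on related work.}
The closest positive results are those of Goranko, Kuusisto and R\"onnholm \cite{GKR17,GKR19}. The fixed point translations of CTL formulae have patterns of length at most one. The countdown $\mu$-calculus of Ko{\l}odziejski and Klin \cite{KK} contains the $\mu$-calculus with \FBS. They settle some of its fragments and conjecture that its satisfiability problem is decidable. Each of our three lower bounds refutes that conjecture. The logic MSO+U, which also expresses boundedness, is undecidable \cite{BPT}, but the proof uses set quantifiers that are unavailable here.

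Our game builds on the tableau games of \cite{NW}, and its lexicographic weights adapt the signatures of \cite{SE}. Replacing a bound by an $\omega$-regular condition, and recovering it by pumping, is a known method; see \cite{KPV,CL,Boj}. The reduction for $\nu\mu$ follows the encoding of faulty machines by pending obligations in \cite{OW,DL}. The other two reductions simulate machines without errors.

\section{Preliminaries}

\subsection{Syntax and Nesting Patterns}

We use the grammar
\[
\varphi::=p\mid\neg p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X\varphi\mid\nu X\varphi ,
\]
where $p$ is a proposition symbol and $X$ a label symbol. Negations of Boolean formulae and implications with Boolean antecedents are abbreviations. Subformulae are always occurrences. A \emph{binder} is a subformula $\mu X\psi$ or $\nu X\psi$; its \emph{type} is $\mu$ or $\nu$, and its \emph{body} is $\psi$. A \emph{sentence} has no free label symbols.

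\begin{definition}
Let $\psi$ be a subformula of a sentence. If $\psi$ is itself a sentence, its \emph{scope} is empty. Otherwise the closest sentence above $\psi$ is a binder $\theta_1$, and the scope of $\psi$ is the list $\theta_1,\dots,\theta_r$ of binders on the path from $\theta_1$ down to $\psi$, excluding $\psi$. The \emph{pattern} of $\psi$ is the word of their types.

A \emph{pattern class} is a nonempty set $P\subseteq\{\mu,\nu\}^*$ closed under factors, i.e., contiguous subwords. We let $L(P)$ be the set of sentences all of whose subformulae have patterns in $P$.
\end{definition}

\begin{example}
The nonempty patterns of $\nu X(\mu Y(p\vee\Diamond Y)\wedge\Box X)$ are $\nu$ and $\mu$. The sentence $\mu X\mu Y((p\wedge\Box X)\vee(\neg p\wedge\Box Y))$ uses the pattern $\mu\mu$. The alternation-free sentences are those in $L(\mu^*\cup\nu^*)$.
\end{example}

\subsection{Finitely Bounded Semantics}

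Kripke models may be infinite and infinitely branching. Let $W$ be the set of worlds, and let $F$ be the operator on subsets of $W$ that $\psi$ defines as a function of $X$. Under \FBS, the formula $\mu X\psi$ denotes $\bigcup_{n\in\mathbb N}F^n(\emptyset)$, and $\nu X\psi$ denotes $\bigcap_{n\in\mathbb N}F^n(W)$. The sets $F^n(\emptyset)$ and $F^n(W)$ are the respective $n$th \emph{approximants}. This agrees with the game definition by \cite[Theorem 4.2]{HKR}. Truth means truth under \FBS\ unless stated otherwise, and $\SAT(P)$ is the satisfiability problem for $L(P)$.

A \emph{claim} is a pair $(\psi,c)$, where $\psi$ has scope $\theta_1,\dots,\theta_r$ and $c\in\mathbb N^r$. It is true at a world if $\psi$ holds there when, successively for $i=1,\dots,r$, the label of $\theta_i$ is interpreted as the $c_i$th approximant of $\theta_i$. We call $c_i$ the \emph{value} of that label. Claims obey the usual clauses for literals, connectives and modalities, together with the following ones. The vector is erased whenever a sentence is reached.
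\begin{itemize}
\item $(\mu X\psi,c)$ is true iff $(\psi,cn)$ is true for some $n$, and $(\nu X\psi,c)$ is true iff $(\psi,cn)$ is true for all $n$.
\item Let $X$ be bound by $\theta_i$, with body $\psi$. If $c_i=0$, then $(X,c)$ is true iff $\theta_i$ has type $\nu$. If $c_i>0$, it is equivalent to $(\psi,(c_1,\dots,c_{i-1},c_i-1))$.
\end{itemize}
These clauses are the rules of the \emph{evaluation game}, in which Eloise moves at $\vee,\Diamond,\mu$ and Abelard at $\wedge,\Box,\nu$. Choosing $n$ \emph{sets} a clock, and passing through its label \emph{lowers} it. All plays are finite \cite[Proposition 3.4]{HKR}, so a claim is true iff Eloise wins from it.

A claim $(\psi,d)$ \emph{covers} $(\psi,c)$ if $d_i\le c_i$ at all $\mu$-binders and $d_i\ge c_i$ at all $\nu$-binders. By monotonicity, a claim implies the claims it covers.

\begin{proposition}\label{upper}
Satisfiability under \FBS\ is in $\Sigma^1_1$.
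\end{proposition}
\begin{proof}
Fix a winning strategy of Eloise that depends only on the world and the claim. Close the initial world under all her $\Diamond$-moves. There are countably many claims, so this gives a countable submodel, and the strategy still wins in it. As plays are finite, being a winning strategy in a countable model is an arithmetical property.
\end{proof}

\section{The Seniority Game}

Call a sentence \emph{one-sided} if it belongs to $L(\mu^*\cup\{\nu\})$ or $L(\nu^*\cup\{\mu\})$. In this section we fix a one-sided sentence $\varphi$ with $N$ subformulae and patterns of length at most $k$, where $k\ge1$. Put
\[
K:=N(N+2)^k+1,\qquad C:=kK.
\]

\subsection{Rules of the Game}

A \emph{token} is a subformula of $\varphi$ with one \emph{entry} for each binder in its scope. An entry is a \emph{counter} or, for a $\nu$-binder, possibly the \emph{mark} $\omega$. Counters hold no numbers. Each has the type of its binder and a \emph{birth time}. All entries of a token have the same type, so we speak of $\mu$-tokens and $\nu$-tokens. Two counters of the same type are \emph{separated} if some counter of the other type, currently present, was born between them.

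\begin{definition}
A position of the \emph{seniority game} has $K$ slots, each empty or holding a token. It records the relative order of the birth times, but not the times themselves. Initially the only token is $\varphi$. In each round Abelard chooses one of the following moves. Slots are allocated by a fixed rule.
\begin{itemize}
\item \emph{Discard} a token.
\item \emph{Expand} a token as follows.
 \begin{itemize}
 \item A disjunction is replaced by a disjunct chosen by Eloise.
 \item A conjunction is replaced by both conjuncts, each with a copy of the entries. This requires a free slot.
 \item A binder is replaced by its body. The new entry is a newborn counter for $\mu$ and a mark for $\nu$.
 \item A label bound by $\theta_i$ is replaced by the body of $\theta_i$. The first $i$ entries are kept, and the $i$th \emph{ticks} if it is a counter.
 \end{itemize}
\item \emph{Mix} two $\mu$-tokens with the same formula, provided that for no $i$ are their $i$th counters separated. They are replaced by one token, and for each $i$ Abelard chooses which of the two $i$th counters it keeps.
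\item \emph{Step} with a token $\Diamond\psi$. It is replaced by $\psi$, with newborn counters in place of its marks. Every token $\Box\chi$ is replaced by $\chi$, and all other tokens vanish.
\end{itemize}
Entries are erased when the formula becomes a sentence. A counter that is kept or copied is a \emph{successor} of the original and has the same birth time. A \emph{thread} is a sequence of successive counters starting at a birth. It is \emph{active} if it ticks infinitely often.

Abelard wins when tokens $p$ and $\neg p$ are both present, and he loses when no token is left. He wins an infinite play iff there are active threads and the earliest born of them have type $\mu$.
\end{definition}

Counters born in the same round have the same type, so the last condition is unambiguous.

\begin{example}\label{ex}
For $\nu X\Diamond X\wedge\mu Y\Box Y$, Abelard can make two threads active. The $\mu$-thread is born before the first step and the $\nu$-thread at that step, so he wins. For
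\[
\vartheta:=\nu X\Diamond X\wedge\Box\mu Y\Box Y
\]
the order is reversed, and Eloise wins. Indeed, $\vartheta$ holds at a root to which chains of all finite lengths are attached. Under the standard semantics it is unsatisfiable.
\end{example}

\begin{proposition}\label{solve}
One of the players has a finite-memory winning strategy, and the winner can be computed in time $2^{C^{O(1)}}$.
\end{proposition}
\begin{proof}
There are $2^{C^{O(1)}}$ positions and moves. Let the \emph{rank} of a counter be the number of distinct earlier birth times present. Ranks are below $C$ and never increase along a thread. Of two infinite threads born at different times, the earlier has the smaller limit rank. Hence the winning condition is a Boolean combination of the $2C$ events ``some active thread has type $\eta$ and limit rank $j$''.

Each event is recognized by a B\"uchi automaton with $O(C)$ states that guesses the thread. Determinize these automata, take their product, and add a latest appearance record for their $O(C^2)$ priorities. This turns the game into a parity game with $2^{C^{O(1)}}$ positions and $C^{O(1)}$ priorities. Such a game is positionally determined and can be solved in the stated time. See \cite{GTW} for these constructions.
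\end{proof}

\subsection{Recovering Clock Values}

Eloise \emph{owns} the $\mu$-counters and Abelard the $\nu$-counters. Fix a finite-memory winning strategy $\sigma$ for the winner, and let $m$ be the number of pairs of a position and a memory state. Put
\[
B(V):=mC(V+2)^{kC}.
\]
A \emph{$V$-weight} for the $i$th counter of a token is a tuple in $\{0,\dots,V\}^i$ or the symbol $-\infty$. Weights are ordered lexicographically, with $-\infty$ least.

\begin{lemma}\label{pump}
Let $T$ be a thread owned by the winner in a finite play that follows $\sigma$. Suppose that, during the life of $T$, the opponent's counters born before $T$ carry $V$-weights that never increase along threads and strictly decrease at ticks. Then $T$ ticks at most $B(V)$ times.
\end{lemma}
\begin{proof}
Otherwise two of the moments just after a tick of $T$ agree on the position, the memory state, the place of $T$ in the position, and all the weights. Repeat the segment between them forever. The resulting play follows $\sigma$ and has an active thread with the type and birth time of $T$.

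The position determines which counters are older than $T$, so their weights can be repeated along with the segment. Hence no older thread of the opponent is active. The earliest active threads therefore belong to the player using $\sigma$, who thus loses. This is a contradiction.
\end{proof}

We now allow $\omega$ as a value of a $\nu$-label, with $\omega-1=\omega$. A claim containing $\omega$ is true if it is true for all replacements of $\omega$ by natural numbers.

\begin{proposition}\label{sound}
If $\varphi$ is satisfiable, then Eloise wins the seniority game.
\end{proposition}
\begin{proof}
Suppose that $\sigma$ belongs to Abelard, and fix a model of $\varphi$. Eloise plays against $\sigma$ while keeping a current world. For each token she keeps a claim true at that world, with value $\omega$ exactly at the marks.

At a disjunction she chooses a true disjunct. One exists even if there are marks: if the two disjuncts failed under two replacements, both would fail under their coordinatewise maximum. At a $\mu$-binder there are no marks, since $\varphi$ is alternation-free, and she chooses a witnessing value. At a mix she keeps the lexicographically smaller of the two vectors, whichever counters Abelard selects.

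At a step, let $V$ be the largest $\mu$-value present, or $0$ if there is none. She replaces each $\omega$ in the chosen $\Diamond$-claim by $B(V)+1$ and moves to a witnessing successor. In all other cases she follows the semantic clauses. This preserves truth as long as no $\nu$-value reaches $0$.

Consider a $\nu$-thread $T$ born with value $B(V)+1$. During its life the following holds.
\begin{quote}
In every $\mu$-token, the counters born before $T$ form an initial segment of the entries, and the values on this segment are at most $V$.
\end{quote}
This is true at the birth of $T$ and is preserved by discards, expansions and steps. It is preserved by a mix because $T$ does not separate corresponding counters, so the two tokens have the same initial segment.

Give the $i$th counter of a $\mu$-token with vector $c$ the weight $(c_1,\dots,c_i)$. These weights decrease at ticks and never increase, even at a mix. By Lemma~\ref{pump}, the value of $T$ stays positive.

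Thus all claims remain true, and contradictory literals never appear. The same weights show that no $\mu$-thread is active, since the lexicographic order of $\mathbb N^i$ is well-founded. So $\sigma$ does not win, a contradiction.
\end{proof}

\begin{proposition}\label{complete}
If Eloise wins the seniority game, then $\varphi$ is satisfiable.
\end{proposition}
\begin{proof}
We describe a tree of plays against Eloise's strategy $\sigma$. Abelard attaches to each token a \emph{load}, a finite set of claims with the token's formula and with $\omega$ exactly at its marks. Only $\nu$-tokens will have more than one claim. The initial load is $\{\varphi\}$.

\emph{Combining tokens.} Two tokens are \emph{similar} if they have the same formula and the same marks and, in case they have several entries, no two corresponding counters are separated. Abelard combines similar tokens as follows.
\begin{itemize}
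\item Of two sentences he discards one. Of two $\mu$-tokens with a single entry he discards one with the larger value.
\item He mixes two $\mu$-tokens with several entries, keeping in each coordinate a counter with the smaller value, together with that value.
\item Of two $\nu$-tokens he keeps one whose load contains the lexicographically greatest vector. He discards the other and adds its load to that of the first.
\end{itemize}
Every claim in the old loads is covered by a claim in the new one.

Suppose no two tokens are similar. Since $\varphi$ is one-sided, tokens of one of the two types have only one entry, so there are at most $N$ counters of that type. Their birth times cut time into at most $N+1$ intervals. Each entry of the other type is a mark or lies in one of these intervals. Hence each formula has at most $(N+2)^k$ tokens, and there is a free slot.

\emph{Phases.} The steps divide a play into phases. Each phase has a record $H$ of claims, initially empty. Let $V$ be the largest finite $\nu$-value in the loads at the start of the phase, or $0$ if there is none. Abelard repeats the following.
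\begin{enumerate}
\item He deletes the claims in $H$ from the loads, discards tokens with empty loads, and combines similar tokens, until none of this is possible.
\item If some token can be expanded, he adds its load to $H$, expands it, and updates the claims by the semantic clauses. A newborn $\mu$-counter gets the value $B(V)+1$. Claims at a $\nu$-label whose value is $0$ are dropped.
\item If no token can be expanded, he adds all loads to $H$ and the phase ends.
\end{enumerate}
A finished phase has one continuation for each $\Diamond$-token and each $n\in\mathbb N$. In it Abelard steps with that token and replaces $\omega$ by $n$ in its load.

The finite values occurring in a phase are bounded, and every expansion enlarges $H$. So every phase ends.

\emph{The $\mu$-values stay positive.} Let $T$ be a $\mu$-thread born with value $B(V)+1$. Its value drops only at its ticks. During its life the following holds.
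\begin{quote}
In every $\nu$-token, the counters born before $T$ form an initial segment of the entries, and all claims in the load have values at most $V$ on this segment.
\end{quote}
Only combining needs to be checked. If the tokens have several entries, similarity makes the two segments equal. If they have one entry, the added values do not exceed the largest value already in the surviving load.

Give the $i$th counter of a $\nu$-token the greatest prefix $(c_1,\dots,c_i)$ in its load as weight, or $-\infty$ if the load is empty. Combining leaves the weights of the survivor unchanged. No other operation increases them, and a tick strictly decreases the weight concerned. By Lemma~\ref{pump}, the value of $T$ stays positive.

\emph{The model.} The worlds are the phases, and the successors of a phase are its continuations. A symbol $p$ is true in a phase iff it belongs to the record. The literals in a record are all present as tokens at the end of the phase. As $\sigma$ wins, they are consistent, and hence true.

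Every claim that occurs in a load during a phase is covered by its final record. In the evaluation game, Eloise can therefore keep the current claim covered by the record of the current world. At disjunctions and $\mu$-binders she copies the choice made for the covering claim. At a diamond she takes a continuation for the covering claim in which $n$ is at least all the current values. Abelard's moves preserve covering. So does lowering a clock, since a positive $\nu$-value is covered by a positive one.

Covered $\mu$-values are positive and covered literals are true. Thus Eloise never loses, and $\varphi$ is true at the initial phase.
\end{proof}

\begin{theorem}\label{dec}
Satisfiability of one-sided sentences under \FBS\ is in 2ExpTime. For each fixed bound on the length of patterns it is in ExpTime.
\end{theorem}
\begin{proof}
Apply Propositions \ref{solve}, \ref{sound} and \ref{complete}. For fixed $k$ the number $C$ is polynomial in $N$, and in general we may take $k\le N$.
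\end{proof}

\section{Comparing Clock Values}

A formula cannot compare two clocks directly, but it can compare both with the height of the same part of the model. This section sets up such comparisons for use in all three reductions.

\subsection{Tracks and Tests}

We use proposition symbols $\st,\fk,\gd_1,\dots,\gd_4$, called \emph{sorts}. Worlds of sort $\st$ are \emph{stations}, and worlds of sort $\fk$ are \emph{forks}. For a sort $\mathsf t$ and a sentence $\chi$, put
\begin{gather*}
[\mathsf t]\psi:=\Box(\neg\mathsf t\vee\psi),\qquad
\langle\mathsf t\rangle\psi:=\Diamond(\mathsf t\wed\psi),\qquad
\nx\psi:=[\fk]\Box\psi,\\
\AG\,\chi:=\nu X(\chi\wedge\Box X),\qquad
\soon(\chi):=\mu X(\chi\vee\nx X).
\end{gather*}
As usual, $\AG\,\chi$ says that $\chi$ holds at every reachable world.

Let $\mathcal A$ be a B\"uchi automaton. We use its transitions as further proposition symbols. A letter, or a set of letters, stands for the disjunction of the transitions reading it. The sentence $\Frame(\mathcal A)$ says that the current world is a station carrying a transition from the initial state, and, using $\AG$, that the following hold at all reachable worlds.
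\begin{itemize}
\item Each world has exactly one sort. Each station and fork carries exactly one transition.
\item Each station has a fork as a successor, and all such forks carry its transition.
\item Each fork has a successor. All its successors are stations whose transitions start where its own ends.
\item All successors of a world of sort $\gd_i$ have sort $\gd_i$.
\item Each station satisfies $\soon(\mathit{acc})$, where $\mathit{acc}$ is the disjunction of the transitions into accepting states.
\end{itemize}
The patterns of this sentence have length at most one.

A \emph{track} is an infinite path from the initial world that alternates between stations and forks. Its station $t$ and the following fork $t$ form \emph{stage} $t$, counting from $0$. In a model of $\Frame(\mathcal A)$, every finite path of this kind extends to a track, and every track spells a word accepted by $\mathcal A$. At a station, $\soon(\chi)$ gives a finite bound, valid for all continuations, on the time until $\chi$ holds.

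For a station $v$, let $h_i(v)\in\mathbb N\cup\{\infty\}$ be the supremum of the numbers $n$ for which there is a path $v,u_1,\dots,u_n$ with all $u_j$ of sort $\gd_i$. With $\gd:=\gd_1\vee\dots\vee\gd_4$, define
\[
\hmu X\psi:=\mu X\bigl((\gd\wedge\Box X)\vee(\neg\gd\wedge\psi)\bigr),\qquad
\hnu X\psi:=\nu X\bigl((\gd\wedge\Diamond X)\vee(\neg\gd\wedge\psi)\bigr).
\]
At stations and forks these bodies are equivalent to $\psi$. The \emph{test} $(h_i\le X)$ is the formula $[\gd_i]X$ for a label bound by $\hmu$. The test $(h_i>X)$ is $\langle\gd_i\rangle X$ for a label bound by $\hnu$.

\begin{lemma}\label{tests}
Let $v$ be a reachable station in a model of $\Frame(\mathcal A)$, and let $X$ have value $x$. Then $(h_i\le X)$ is true at $v$ iff $h_i(v)\le x$, and $(h_i>X)$ is true at $v$ iff $h_i(v)>x$.
\end{lemma}
\begin{proof}
By induction on $x$, a reachable world of sort $\gd_i$ lies in the $x$th approximant of $\hnu X\psi$ iff a path with $x$ edges starts from it. It lies in the $x$th approximant of $\hmu X\psi$ iff no such path does.
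\end{proof}

\subsection{Canonical Models}

Fix an accepting run of $\mathcal A$ and \emph{pointers} $\tau_1,\dots,\tau_4\colon\mathbb N\to\mathbb N$ with $\tau_i(t)\le t$. Pointers that we leave unspecified are $0$.

\begin{definition}
The stations of stage $t$ in the \emph{canonical model} are the sequences $0=e_0<e_1<\dots<e_t$ of natural numbers. Each station has one fork, whose successors are all extensions of the sequence by one term. The station and its fork carry transition number $t$ of the run. For each $i$, a chain of $e_{\tau_i(t)}$ worlds of sort $\gd_i$ is attached to the station.
\end{definition}

The root satisfies $\Frame(\mathcal A)$, and $h_i=e_{\tau_i(t)}$ at stage $t$. In evaluation games on this model, Eloise will treat the operators $\hmu$ and $\hnu$ by the following \emph{clock policy}.
\begin{itemize}
\item When she sets a clock at stage $j$, she chooses $e_j+L$, where $L$ bounds the number of times that it will be lowered outside tests. In each application, such a bound is determined by the run and by $j$.
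\item In each application, Abelard sets $\hnu$-clocks only at forks from which Eloise chooses the next station. At such a fork of stage $j$, she chooses $e_{j+1}$ greater than his values.
\end{itemize}

\begin{lemma}\label{policy}
Under the clock policy, Eloise never loses by a clock running out before a test. At stage $t$, the test $(h_i\le X)$ is true if the clock of $X$ was set at a stage $j\ge\tau_i(t)$. The test $(h_i>X)$ is true if it was set at a stage $j<\tau_i(t)$.
\end{lemma}
\begin{proof}
The first assertion follows from the choice of $L$. In the first test the value is at least $e_j\ge e_{\tau_i(t)}$. In the second it is less than $e_{j+1}\le e_{\tau_i(t)}$. Apply Lemma~\ref{tests}.
\end{proof}

\section{The Undecidable Patterns}

\subsection{The Pattern $\nu\mu$}

Consider infinite words over instructions $\mathit{inc}_c,\mathit{dec}_c,\mathit{zero}_c$ for finitely many registers $c$. Registers start at $0$, and decrementing $0$ leaves $0$. A word is \emph{executable} if register $c$ has value $0$ at every occurrence of $\mathit{zero}_c$.

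It is $\Pi^0_1$-hard to decide whether a B\"uchi automaton accepts an executable word. This is infinitary nonemptiness of incrementing counter automata \cite{DL}; the values just described are the least possible ones when registers may increase spontaneously. We may assume that every accepted word decrements every register infinitely often, by inserting $\mathit{inc}_c\,\mathit{dec}_c$ for all $c$ after each instruction.

\begin{proposition}\label{numu}
If a pattern class $P$ contains $\nu\mu$, then $\SAT(P)$ is $\Pi^0_1$-hard.
\end{proposition}
\begin{proof}
Given $\mathcal A$, take $\Frame(\mathcal A)\wedge\bigwedge_c\AG((\st\wedge\mathit{inc}_c)\to[\fk]U_c)$, where
\begin{align*}
U_c&:=\hnu X\bigl((\fk\wedge\Diamond X)\vee(\st\wedge\hmu Y(\neg\mathit{zero}_c\wedge(D_c\vee\nx Y)))\bigr),\\
D_c&:=\mathit{dec}_c\wedge(h_1>X)\wedge(h_1\le Y).
\end{align*}

Suppose this sentence is true. We build a track. At the fork of an increment at stage $p$, choose $x_p$ at least as large as all numbers $y_{p'}$ chosen earlier. There $\Diamond X$ is true with value $x_p+1$, and we continue to a witnessing station. At this station the body of $\hmu Y$ is true with values $(x_p,y_p)$ for some $y_p$. All other choices of successors are arbitrary.

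The value of $Y$ decreases along the track. So $D_c$ holds at some stage $q>p$, with no $\mathit{zero}_c$ between $p$ and $q$. At station $q$ we have $x_p<h_1\le y_p$. The intervals $(x_p,y_p]$ are disjoint, so $p\mapsto q$ is injective. Hence every factor ending just before a $\mathit{zero}_c$ has at least as many decrements of $c$ as increments. This means that the word is executable.

Conversely, take an accepted executable word. Match each decrement of a positive register with its earliest unmatched increment. Every increment is eventually matched, with no zero test of its register in between. If $p$ is matched with $q$, put $\tau_1(q)=p+1$.

In the canonical model, a play of $U_c$ from fork $p$ sets $X$ at stage $p$ and $Y$ at stage $p+1$. Eloise waits until stage $q$ and chooses $D_c$. She wins by Lemma~\ref{policy}.
\end{proof}

\subsection{Computations as Rows}

It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine has a \emph{recurring computation}: one that starts on the empty tape and visits a designated state infinitely often \cite{Harel}. We use a one-way infinite tape and write a configuration as a word covering the visited cells. By adding idle steps, we assume that it never grows in two consecutive steps. Write $u\vdash v$ if $v$ is a successor of $u$, or if $u$ is empty and $v$ is the one-letter initial configuration.

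A \emph{row} is a word with an upper and a lower layer of equal length. Row $0$ has upper layer $\$$ and lower layer $\#$. Every later row has upper layer $\$u\#$ and lower layer $v\#$ or $v\#\#$, where $u\vdash v$. In an infinite concatenation of rows, we write $(r,i)$ for position $i$ of row $r$, counting from $0$. We identify it with its index in the whole word.

The \emph{colour} of $i$ is $*$ if $i=0$, and $i\bmod3$ otherwise. We annotate the letter at $(r,i)$ with the parity of $r$, the colour of $i$ and, if $i>0$, the colour of $i-1$.

The rows form a regular language. So we can construct a B\"uchi automaton $\mathcal A$ for the correctly annotated infinite concatenations in which infinitely many lower layers contain the designated state. Such a word is \emph{coherent} if
\[
\text{the upper symbol at }(r+1,i+1)\text{ equals the lower symbol at }(r,i)
\]
whenever both positions exist.

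\begin{lemma}\label{rows}
The machine has a recurring computation iff $\mathcal A$ accepts a coherent word. In a coherent word, $(r,i)$ exists whenever $(r+1,i+1)$ does, and every diagonal $(r,0),(r+1,1),\dots$ is finite.
\end{lemma}
\begin{proof}
Because of the end markers, coherence says that each row reads the configuration written by the preceding one. Each row is then at most one letter longer than its predecessor, and infinitely often it is no longer.
\end{proof}

Let $\mathit{pos}_0$ and $\mathit{pos}_1$ be the sets of letters whose annotations indicate $i=0$ and $i=1$. For each letter $a$ we use three more sets:
\begin{itemize}
\item $\mathit{end}_a$, the letters in $\mathit{pos}_0$ with the same row parity as $a$;
\item $\mathit{call}_a$, the letters with the other row parity whose preceding colour is the colour of $a$;
\item $\mathit{match}_a$, the letters whose upper symbol is the lower symbol of $a$.
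\end{itemize}
Suppose $a$ occurs at $(r,i)$. The next occurrence of $\mathit{end}_a$ is at $(r+2,0)$. Until then, $\mathit{call}_a$ holds exactly at the positions $(r+1,j+1)$ where $j$ has the colour of $i$. Define
\[
\Wait_a(E,A):=\mathit{end}_a\vee\bigl(\nx Y\wedge(\neg\mathit{call}_a\vee E\vee A)\bigr),
\]
where the disjunct $E$ is omitted if $a\in\mathit{pos}_0$. A waiting formula persists to the end of the next row. Whenever it is called, it must \emph{escape} through $E$ or \emph{act} through $A$. It keeps waiting after it acts, so acting at the wrong time relieves it of nothing.

\subsection{The Pattern $\mu\nu$}

\begin{proposition}\label{munu}
If a pattern class $P$ contains $\mu\nu$, then $\SAT(P)$ is $\Sigma^1_1$-hard.
\end{proposition}
\begin{proof}
Take $\Frame(\mathcal A)\wedge\bigwedge_a\AG\bigl(\st\to(\soon(\mathit{end}_a)\wedge(a\to T_a))\bigr)$, where
\begin{align*}
T_a&:=\hmu X\,\nx[\fk]\,\hnu Y\bigl((\fk\wedge\Diamond Y)\vee(\st\wedge\Wait_a(E,A_a))\bigr),\\
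E&:=(h_1>Y)\vee(h_2\le X),\\
A_a&:=\mathit{match}_a\wedge\nx\bigl((h_1\le X)\wedge(h_2>Y)\bigr).
\end{align*}

Suppose this sentence is true. We build a track. At station $p=(r,i)$, with letter $a$, choose a value $x_p$ of $X$ witnessing $T_a$. At station $p+1$, the sentence $\soon(\mathit{end}_a)$ gives a bound $L$ on the distance to $(r+2,0)$. At fork $p+1$, continue to a station witnessing the $\Diamond Y$ of position $p$ with value $L+\max(x_0,\dots,x_{p+1})$. From station $p+2$ to the end of row $r+1$, the waiting formula of $p$ is then true with $X$-value $x_p$ and $Y$-value at least $\max(x_0,\dots,x_{p+1})$.

We show by induction on $i$ that $p=(r,i)$ acts at $t=(r+1,i+1)$ whenever both exist. It is called there, and for $i=0$ it has no escape. For $i>0$, position $p-1$ acted at $t-1$. So at station $t$ we have $h_1\le x_{p-1}$ and $h_2>x_p$, and both disjuncts of $E$ fail for $p$. Thus $p$ acts. Since acting includes $\mathit{match}_a$, the word is coherent.

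Conversely, take an accepted coherent word. For $t=(r+1,i+1)$ with $i\ge1$, let $p=(r,i)$ and put $\tau_1(t)=p-1$ and $\tau_2(t)=p+1$. For all other $t$, put $\tau_1(t)=0$ and $\tau_2(t)=t$. The sentences $\soon(\mathit{end}_a)$ hold at all stations of the canonical model.

A play of $T_a$ from station $q=(r,j)$ sets $X$ at stage $q$ and $Y$ at stage $q+1$. Suppose it is called at $t=(r+1,i+1)$, and let $p=(r,i)$. By Lemma~\ref{policy}, Eloise can respond as follows.
\begin{itemize}
\item If $q=p$, she acts. The match holds by coherence. The tests at $t+1$ hold because $\tau_1(t+1)\le q$ and $q+1<\tau_2(t+1)$.
\item If $q<p$, then $q\le p-3$ and $q+1<\tau_1(t)$. She escapes by $(h_1>Y)$.
\item If $q>p$, then $q\ge\tau_2(t)$. She escapes by $(h_2\le X)$.
\end{itemize}
In the last two cases $i,j\ge1$, so the escape is available. Hence the sentence is true.
\end{proof}

\subsection{The Patterns $\mu\mu$ and $\nu\nu$}

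Without alternation, both clocks of a claim belong to the same player. We therefore represent tape cells by $\mu$-claims and join adjacent cells by $\nu$-claims, called links. A cell and a link can force each other to act when both values of the link are at least those of the cell.

The outer clocks are passed down the diagonals, so their ages increase along a row. The inner clocks are set anew in every row, so their ages decrease along it. These opposite orders allow distant cells and links to ignore each other.

\begin{theorem}\label{af}
If a pattern class $P$ contains $\mu\mu$ and $\nu\nu$, then $\SAT(P)$ is $\Sigma^1_1$-hard.
\end{theorem}
\begin{proof}
Define the sentences
\begin{align*}
\Cell&:=\hmu X\bigvee_a\Bigl(a\wedge\hmu Y\bigl((\fk\wedge\Box Y)\vee(\st\wedge\Wait_a(E,A_a))\bigr)\Bigr),\\
\Link&:=\hnu X\bigvee_a\Bigl(a\wedge\hnu Y\bigl((\fk\wedge\Diamond Y)\vee(\st\wedge\Wait_a(E',A'))\bigr)\Bigr),
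\end{align*}
where now
\begin{align*}
E&:=(h_3\le X)\vee(h_4\le Y),&
A_a&:=\mathit{match}_a\wedge[\fk]X\wedge\nx\bigl((h_1\le X)\wedge(h_2\le Y)\bigr),\\
E'&:=(h_1>X)\vee(h_2>Y),&
A'&:=[\fk]X\wedge(h_3>X)\wedge(h_4>Y).
\end{align*}
We show that the following sentence of $L(P)$ is satisfiable iff $\mathcal A$ accepts a coherent word:
\[
\Frame(\mathcal A)\wedge\AG\bigl((\st\wedge\mathit{pos}_0)\to[\fk]\Cell\bigr)\wedge\AG\bigl((\st\wedge\mathit{pos}_1)\to[\fk]\Link\bigr).
\]

\emph{From a model to a word.} We build a track and choose numbers so that the following hold at each position $p=(r,i)$. They refer to the disjuncts for the letter at $p$.
\begin{enumerate}
\item[(1)] At fork $p$, the subformula $\Box Y$ following $\fk$ in $\Cell$ is true with values $(x_p,y_p)$.
\item[(2)] If $i\ge1$, the label $Y$ of $\Link$ is true at station $p+1$ with values $(x'_p,y'_p)$, where
\[
x'_p\ge\max(x_{p-1},x_p),\qquad y'_p\ge\max(y_{p-1},y_p).
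\]
\end{enumerate}
For $p<t<(r+2,0)$, condition (1) implies that the waiting formula of $\Cell$ is true at station $t$ with values $(x_p,\,y_p-(t-p))$. We call this claim \emph{cell $p$}. Its second value is nonnegative, because a $\mu$-label with value $0$ is false. As $y'_p\ge y_p$, the inner clock in (2) does not run out either. So the waiting formula of $\Link$ is true at $t$ with values $(x'_p,\,y'_p-(t-p))$. We call this claim \emph{link $p$}. We also maintain the following.
\begin{enumerate}
\item[(3)] If $t=(r+1,i+1)$, then $p=(r,i)$ exists, cell $p$ acts at $t$, and $x_t=x_p-1$.
\end{enumerate}

Suppose the track has reached station $t$, and choose any of its forks. If $t$ starts a row, then $\Cell$ is true at the fork. This gives $x_t$ and $y_t$, and we continue to any station.

Otherwise $t=(r+1,i+1)$. The position $p=(r,i)$ exists. If it did not, then by (3) the whole lower layer of row $r$, including $\#$, would already have been matched, and row $r+1$ would have ended.

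Cell $p$ is called at $t$. If $i=0$, it has no escape and acts. If $i\ge1$, cell $p-1$ acted at $t-1$, so at station $t$ we have
\[
h_1\le x_{p-1}\le x'_p,\qquad h_2\le y_{p-1}-(t-p)\le y'_p-(t-p).
\]
Thus link $p$, which is also called, cannot escape. It acts, and therefore
\[
h_3>x'_p\ge x_p,\qquad h_4>y'_p-(t-p)\ge y_p-(t-p).
\]
So cell $p$ cannot escape, and it acts too.

The conjunct $[\fk]X$ of this action shows that $x_p\ge1$ and that the body of $\Cell$ is true at fork $t$ with value $x_t:=x_p-1$. This gives a number $y_t$ as in (1).

For (2), first let $i=0$. Then $\Link$ is true at fork $t$, so its body is true with value $x'_t:=\max(x_{t-1},x_t)$. If $i\ge1$, then link $p$ has acted and $x'_p\ge x_p\ge1$. So the body of $\Link$ is true at the fork with value $x'_t:=x'_p-1$, which is at least $\max(x_{t-1},x_t)$ by (2) and (3). In both cases $\Diamond Y$ is true for every value of $Y$. We put $y'_t:=\max(y_{t-1},y_t)$ and continue to a witnessing station.

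This completes the construction. By (3), the track spells a coherent word.

\emph{From a word to a model.} Take an accepted coherent word. For $t=(r+1,i+1)$ with $i\ge1$, let $p=(r,i)$ and $z=(r-i+1,0)$, and put
\[
\tau_1(t)=z,\qquad\tau_2(t)=p-1,\qquad\tau_3(t)=z+2,\qquad\tau_4(t)=p+1 .
\]
These positions exist by Lemma~\ref{rows} and are at most $t$. All other pointers are $0$.

Consider plays of $\Cell$ from forks $(r,0)$, and of $\Link$ from forks $(r,1)$, in the canonical model. Say that the play is in cell $q$, or link $q$, if its current $Y$-clock was set at fork $q$. In cell or link $(r,j)$, Eloise acts only at $(r+1,j+1)$ and escapes at all other calls.

The play thus moves down a diagonal. Diagonals and rows are finite, so the bounds required by the clock policy exist. Moreover, the $X$-clock of cell $(r,j)$ was set at stage $(r-j,0)$, and that of link $(r,j)$ at stage $(r-j+1,1)$.

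All matches hold by coherence. At $(r+1,1)$ only cell $(r,0)$ is called, and no test is evaluated. At the start of a row, the only possible tests come from a cell that acted at the preceding station. They hold because the pointers are $0$. It remains to check the tests at $t=(r+1,i+1)$ with $i\ge1$, using Lemma~\ref{policy}.
\begin{itemize}
\item Cell $p-1$ acted at $t-1$. Its clocks were set at $z=\tau_1(t)$ and $p-1=\tau_2(t)$, so its two tests hold.
\item Link $p$ acts. Its clocks were set at $z+1<\tau_3(t)$ and $p<\tau_4(t)$, so its two tests hold.
\item Any other called link $(r,j)$ has $|j-i|\ge3$. If $j>i$, its $X$-clock was set before $z$, and it escapes by $(h_1>X)$. If $j<i$, its $Y$-clock was set before $p-1$, and it escapes by $(h_2>Y)$.
\item Any called cell $(r,j)\ne p$ has $j\ge1$ and $|j-i|\ge3$. If $j<i$, its $X$-clock was set at $(r-j,0)\ge(r-i+3,0)\ge z+2$, and it escapes by $(h_3\le X)$. If $j>i$, its $Y$-clock was set after $p$, and it escapes by $(h_4\le Y)$.
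\end{itemize}
Hence Eloise wins all these plays, and the sentence is true at the root. The theorem follows from Lemma~\ref{rows}.
\end{proof}

\section{The Classification}

\begin{theorem}\label{main}
Let $P$ be a pattern class.
\begin{enumerate}
\item If $P\subseteq\mu^*\cup\{\nu\}$ or $P\subseteq\nu^*\cup\{\mu\}$, then $\SAT(P)$ is in 2ExpTime. If $P$ is also finite, it is in ExpTime, and it is ExpTime-complete if in addition $\nu\in P$.
\item Otherwise $\SAT(P)$ is undecidable. It is $\Sigma^1_1$-complete if $P$ contains $\mu\nu$, or contains both $\mu\mu$ and $\nu\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in the first part are Theorem~\ref{dec}. For hardness, a basic modal formula $\chi$ is true at every world of some model iff $\AG\,\chi$ is satisfiable, and the former problem is ExpTime-hard \cite{Spaan}.

Suppose neither inclusion holds. If a word in $P$ contains both letters, then $P$ contains $\mu\nu$ or $\nu\mu$. If no word does, then $P$ contains both $\mu\mu$ and $\nu\nu$. Apply Propositions \ref{numu} and \ref{munu}, Theorem~\ref{af} and Proposition~\ref{upper}.
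\end{proof}

Negation exchanges $\mu$ and $\nu$ under \FBS, and the condition in the first part is symmetric. So validity is decidable for exactly the same pattern classes.

\begin{corollary}
Under \FBS, validity is ExpTime-complete for sentences with one label symbol. It is $\Pi^1_1$-complete, and so not recursively enumerable, for alternation-free sentences with two label symbols.
\end{corollary}
\begin{proof}
With one label symbol every binder is a sentence, so patterns have length at most one. The sentence $\AG\,\chi$ above uses one symbol. The sentence in Theorem~\ref{af} uses only $X$ and $Y$.
\end{proof}

\begin{corollary}
It is $\Pi^1_1$-hard to decide whether an alternation-free sentence has the same pointed models under \FBS\ and under the standard semantics.
\end{corollary}
\begin{proof}
Let $\varphi$ be alternation-free, and take $\vartheta$ from Example~\ref{ex}. The sentence $\Diamond\varphi\wedge\Diamond\vartheta$ has no model under the standard semantics. Under \FBS\ it has one iff $\varphi$ does.
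\end{proof}

\section{Conclusion and Future Directions}

We have found the border of decidability for the finitely bounded $\mu$-calculus in terms of nesting patterns. For one-sided sentences, boundedly many counters of one type need to be kept. They divide the counters of the other type into boundedly many age groups, and a finite game results. Every other pattern class allows an unbounded memory to be stored in the order of the clock values.

Two questions of complexity remain. We do not know whether the two maximal decidable classes are in ExpTime when the nesting depth is unbounded. We also do not know the exact degree of the classes whose only cause of undecidability is $\nu\mu$. Our lower bound leaves it possible that their unsatisfiable sentences are recursively enumerable. Finally, it would be interesting to learn whether the border is the same for the $\Gamma$-bounded semantics of \cite{HKR} with $\Gamma>\omega$.

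\end{document}
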